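\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\scA}{\mathcal{A}}
\newcommand{\scL}{\mathcal{L}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{MCMC Learning from an Arbitrary Start:\\ DNF in Polynomial Time after One Noisy Sweep}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
DNF formulas can be learned in polynomial time with membership queries under
product distributions. Under arbitrary distributions the same problem is hard,
given cryptographic assumptions.

We show that a constant amount of noise removes this hardness. Draw a state from
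an \emph{arbitrary, unknown} distribution and apply one sweep of single-site
updates, each giving every value probability at least $\delta$. Flipping each bit
independently with probability $\delta$ is the simplest case. Given samples of the
initial state, the ability to run the updates, and labels of the outputs, we learn
$s$-term DNF under the output distribution in time $\poly(n,s,1/\epsilon)$, for
every constant $\delta$. Nothing is assumed about mixing, stationarity, or the
structure of the initial distribution. The hypothesis is a circuit that reads only
the noisy point, even when removing the noise is computationally infeasible.

For a Markov random field in equilibrium, with conditional probabilities bounded
below, we obtain the same result at every temperature from passively observed
walks of the Gibbs sampler. For these fields, this extends the junta learning
theorem of Kanade and Mossel to all polynomial-size DNF.
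\end{abstract}

\section{Introduction}
\label{sec:intro}

The strongest algorithms for learning Boolean functions rely on Fourier analysis,
and through it on the independence of the features. \citet{KM15} proposed to
replace independence by a Markov chain that generates the data. They, and much of
the work that followed, take the data to be in equilibrium and the chain to be
rapidly mixing. In this paper we show that DNF formulas can be learned without
either assumption. It is enough that every feature was exposed to some noise when
it was last updated.

\subsection{Learning DNF}

The problem of learning DNF goes back to \citet{Val84}. \citet{Jac97} solved it for
the uniform distribution, and for product distributions of bounded bias, using
membership queries. His algorithm finds large Fourier coefficients by the method
of \citet{GL89} and \citet{KuM93}, and combines them by boosting. \citet{BMOS05}
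showed that a labeled random walk on the cube can take the place of the queries.

For arbitrary distributions the evidence is negative. Under cryptographic
assumptions, DNF cannot be learned in polynomial time from random examples
\citep{DV21}, and queries do not change this \citep{AK95}. The hard distributions
are carefully engineered, which suggests the following question. \medskip

\noindent{\bf Question 1:} {\em Can DNF be learned in polynomial time under an
arbitrary distribution, once the examples are perturbed by a little noise?}

\subsection{Markov Chains away from Equilibrium}

Independent noise is the Gibbs sampler of the uniform distribution, run for a short
time. It is natural to allow the Gibbs sampler of any Markov random field (MRF). At
low temperature such a chain can need exponential time to mix. The distribution
that one observes then depends on where the chain was started, and it need not have
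a Markov property or any short description. \medskip

\noindent{\bf Question 2:} {\em Can we learn with respect to the output of a Markov
chain that has not mixed? In equilibrium, can we learn DNF just by watching the
chain?}

\subsection{Our Contributions}

We answer both questions positively. \medskip

\noindent{\bf Learning from an Arbitrary Start}: A \emph{$\delta$-noisy source}
draws a state $z$ from an arbitrary distribution $\nu$. It then produces
$x_1,\dots,x_n$ in turn, and at each step every symbol has conditional probability
at least $\delta$. Our main result, Theorem~\ref{thm:main}, learns $s$-term DNF to
error $\epsilon$ under the law of $x$ in time
\[ \poly(n)\cdot (s/\epsilon)^{O(\delta^{-1}\log(1/\delta))}. \]
During training the learner can run the source and obtain labels of its outputs.
The hypothesis is a circuit whose only input is $x$. It sees neither $z$ nor the
source. For independent bit flips this gives a polynomial-time algorithm that uses
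membership queries and unlabeled samples of $\nu$, and succeeds for \emph{every}
$\nu$ (Corollary~\ref{cor:noise}). \medskip

\noindent{\bf Learning from Labeled Walks}: Suppose the distribution is an MRF
whose single-site conditional probabilities are at least $\delta$.
Theorem~\ref{thm:walk} gives the same running time when labels come only from
stationary walks of the Glauber dynamics, each of expected length $O(n)$. The
order, the degree and the mixing time of the field are unrestricted. If the chain
does mix rapidly, one long walk suffices. That is the model in which \citet{KM15}
learn juntas. \medskip

\noindent{\bf The Method}: Fix a string $\sigma$. We may pretend that each update,
with probability $\delta$, ignores the past and writes $\sigma_i$. The set $W$ of
sites where this happens has a \emph{product} distribution, whatever $\nu$ is. If
$\sigma$ satisfies a term and $W$ contains the sites of that term, the label is
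surely $1$. Fourier analysis on $W$ therefore yields a test that accepts almost all
such sets, and rejects almost all sets that come from negative examples.

The difficulty is to use this test on a new point $x$. Sampling $W$ given $x$
requires inference about $z$, and if $\nu$ is supported on a random linear code,
this is a decoding problem. We can sample a random subset of
$\{i: x_i=\sigma_i\}$, but its law is not a product, and the test has no guarantee
there. That subset can, however, be coupled to lie \emph{inside} $W$. Our main
technical step (Lemma~\ref{lem:monotone}) turns the test into an efficiently
computable set function that is exactly \emph{monotone}. Monotonicity carries the
guarantee from $W$ to the subset that we can sample.

For labeled walks we need one more ingredient. Lemma~\ref{lem:walklist} finds the
large Fourier coefficients when the sites are updated in a random order that the
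learner does not control.

\subsection{Related Work}

Long terms are rarely satisfied under a noisy source, so enumerating short terms as
in \citet{Ver90} takes time $n^{O(\log(s/\epsilon))}$ for constant $\delta$. The
closest polynomial-time result is that of \citet{HK25}, who learn DNF with queries
under tree-structured Bayesian networks in which a parent has bounded effect on its
child. They also show that the spectral norm bound they use fails for general
networks. \citet{AFK13} learn sparse polynomials and logarithmic-depth decision
trees with local queries under locally smooth distributions. \citet{KST09} learn
DNF from random examples under product distributions with perturbed biases, and
\citet{CK25} learn juntas under MRFs with a perturbed external field. In these two
papers the parameters are perturbed and the labeled examples are independent, so
their results are incomparable with ours.

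\citet{CGMV26} and \citet{FYYZ26} extend the low-degree algorithm to
high-temperature graphical models. They handle larger classes such as
$\mathsf{AC}^0$ from independent examples, in time that is quasi-polynomial for
DNF. The idea of transferring a learning problem to the random seed of a sampler
goes back to \citet{FJS91}. Such a transfer normally needs a way to invert the
sampler, which we do not have.

Several of our tools are known. Splitting off an update that ignores the current
state is standard in the study of Glauber dynamics; see \citet{LS16}.
Lemma~\ref{lem:forklist} is the Kushilevitz--Mansour search, in essentially the
sequential form of \citet{HK25}. Lemma~\ref{lem:fit} follows the approach to DNF
through one-sided learning and Fourier coefficients
\citep{KKM12,KST09,Fel12}, with a calibration step as in \citet{GHKRW23}.

\section{Preliminaries}
\label{sec:prelim}

Let $\scA$ be an alphabet of size $q\ge2$. A \emph{literal} is a condition
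$x_i\in B$ with $B\subsetneq\scA$. A \emph{term} is a conjunction of literals on
distinct sites, and an $s$-term DNF is a disjunction of $s$ terms.

Let $f:\scA^n\to\{0,1\}$ be any function. We write $g=1-f$ throughout. A set
$I\subseteq[n]$ is a \emph{certificate} for $x$ if $f(y)=1$ whenever $y_I=x_I$. For
$1\le w\le n$, let $f_w$ be the indicator of the points that have a certificate of
size at most $w$. Thus $f_w\le f$.

A \emph{$p$-random subset} of a set contains each element independently with
probability $p$. We identify subsets of $[n]$ with their indicator vectors, and put
\[ \chi^p_S(u)=\prod_{i\in S}(u_i-p). \]
These functions are bounded by $1$, and they are orthogonal when $u$ is $p$-random.

\begin{definition}[Noisy Source]
A $\delta$-noisy source consists of a distribution $\nu$ on an arbitrary set and of
update rules $\kappa_i(\cdot\mid z,x_{<i})$, $i\in[n]$. Each rule is a distribution
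on $\scA$ that gives every symbol probability at least $\delta$. A \emph{run} draws
$z\sim\nu$ and then $x_i\sim\kappa_i(\cdot\mid z,x_{<i})$ for $i=1,\dots,n$. The
\emph{output distribution} $\mu$ is the law of $x$.
\end{definition}

Note that $q\le1/\delta$. We keep two families of examples in mind.

\subsection{Independent Noise}

Let $\nu$ be any distribution on $\{0,1\}^n$. Obtain $x$ from $z$ by flipping each
bit independently with probability $\delta\le1/2$. This is a $\delta$-noisy source,
and we denote its output distribution by $\nu_\delta$.

\subsection{The Gibbs Sampler}

Let $\pi$ be a distribution on $\scA^n$ with full support, and let $\pi_i(a\mid x)$
be the probability of $a$ at site $i$ given the other coordinates of $x$. Call
$\pi$ \emph{$\delta$-soft} if all these probabilities are at least $\delta$. For
example, the Ising model
$\pi(x)\propto\exp(\sum_{i<j}J_{ij}x_ix_j+\sum_ib_ix_i)$ on $\{-1,1\}^n$, with
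$\sum_j|J_{ij}|+|b_i|\le L$ for all $i$, is $\delta$-soft for
$\delta=1/(1+e^{2L})$.

Let $P_i$ be the kernel that resamples site $i$ from $\pi_i(\cdot\mid x)$. It is
reversible with respect to $\pi$. The \emph{Glauber dynamics} is
$P=\frac1n\sum_iP_i$, and a \emph{sweep} applies $P_1,\dots,P_n$ in order. A sweep
from any initial distribution $\nu$ is a $\delta$-noisy source. If $\nu=\pi$ then
$\mu=\pi$. Sweeping over only the visible sites of a field with hidden sites gives
another noisy source, whose output in equilibrium is the visible marginal.

\section{Learning Models}
\label{sec:model}

The learner is given $n$, $\delta$, a size bound ($s$ or $w$), and
$\epsilon,\beta\in(0,1/2)$. It must succeed with probability $1-\beta$. Its output
is a deterministic circuit $h:\scA^n\to\{0,1\}$ without oracle gates, whose error
is $\mu(h\ne f)$. We use two kinds of labeled data. \medskip

\noindent{\bf Learning from forked runs}: The learner names $j\in\{0,\dots,n\}$. It
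receives two runs that share $z$ and the first $j$ symbols and continue
independently, together with the labels of both outputs. It can also sample from
the update rules. A learner with membership queries, samples of $\nu$ and access to
the update rules can produce forks by itself. The queries it then makes are
non-adaptive, and each has law $\mu$. \medskip

\noindent{\bf Learning from labeled walks}: Here $\mu=\pi$ is $\delta$-soft. The
learner names a length and receives a labeled walk of $P$ of that length, started
from a fresh sample of $\pi$. As in \citet{KM15}, it also has an unlabeled
\emph{one-step oracle} that samples from $P(x,\cdot)$. \medskip

We describe our algorithms as if the probabilities $\kappa_i$ and $\pi_i$ could be
evaluated exactly. This loses nothing. Repeated sampling estimates them to within
any $\xi$ in polynomial time, and we may round the estimates into $[\delta,1]$. The
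algorithms use these numbers only to make random choices, and the error changes the
law of each choice by $O(\xi/\delta)$ in total variation. The number of choices is
bounded by a polynomial that does not depend on $\xi$. So for inverse polynomial
$\xi$ the execution agrees with the ideal one, except with probability $\beta$.

\section{Learning from an Arbitrary Start}
\label{sec:main}

We prove a statement about arbitrary target functions, of which DNF learning is a
special case.

\begin{theorem}\label{thm:main}
There is an algorithm with the following property. For every $\delta$-noisy source
and every $f:\scA^n\to\{0,1\}$, it learns from forked runs in time
$\poly(n,\delta^{-w},1/\epsilon,1/\beta)$, and with probability $1-\beta$ it outputs
a circuit $h$ such that
\begin{equation}\label{eq:goal}
h(x)\ge f_w(x)\ \text{ for every }x\in\scA^n,
\qquad\text{and}\qquad \mu(h=1,\ f=0)\le\epsilon .
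\end{equation}
In particular, $s$-term DNF can be learned to error $\epsilon$ under $\mu$ in time
$\poly(n,1/\beta)\,(s/\epsilon)^{O(\delta^{-1}\log(1/\delta))}$.
\end{theorem}

\begin{corollary}\label{cor:noise}
Fix $\delta\in(0,1/2]$. For every distribution $\nu$ on $\{0,1\}^n$, $s$-term DNF can
be learned to error $\epsilon$ under $\nu_\delta$ in time
$\poly(n,s,1/\epsilon,1/\beta)$, from membership queries and unlabeled samples of
$\nu$.
\end{corollary}

This also says something about $\nu$ itself. If we classify $z\sim\nu$ by applying
$h$ to a noisy copy $x$, the error is at most $\epsilon+\Pr[f(z)\ne f(x)]$. So under
any distribution, a DNF can be learned with queries up to its noise sensitivity.

\subsection{Forced Sites}

For $\sigma\in\scA^n$ let $X_\sigma(x)=\{i:x_i=\sigma_i\}$.

\begin{definition}[Forcing]\label{def:forcing}
A \emph{$\gamma$-forcing} of $\mu$ toward $\sigma$ is a joint distribution of
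$x\sim\mu$ and two sets $A\subseteq W\subseteq X_\sigma(x)$ such that
\begin{enumerate}
\item $W$ is a $\gamma$-random subset of $[n]$;
\item conditionally on $x$, the set $A$ is a $\gamma$-random subset of
$X_\sigma(x)$.
\end{enumerate}
Its \emph{coefficients} are $c(S)=\E[g(x)\chi^\gamma_S(W)]$. A \emph{$\theta$-list}
is a list that contains every $S$ with $|S|\le w$ and $|c(S)|\ge\theta$.
\end{definition}

A $\delta$-noisy source has a $\delta$-forcing toward every $\sigma$. Given a run,
put each $i\in X_\sigma(x)$ into $W$ independently with probability
\begin{equation}\label{eq:mark}
r_i=\delta/\kappa_i(\sigma_i\mid z,x_{<i})\in[\delta,1].
\end{equation}
Then $\Pr[W_i=1\mid z,x_{<i},W_{<i}]=\delta$, which gives the first condition. For
the second, put each $i\in W$ into $A$ independently with probability $\delta/r_i$.
The set $A$ is used only in the analysis.

Forks allow us to find the large coefficients.

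\begin{lemma}\label{lem:forklist}
Consider a random process with histories $H_0,\dots,H_n$. Suppose that $H_j$
determines bits $W_1,\dots,W_j$, that $\Pr[W_j=1\mid H_{j-1}]=\gamma$, and that $H_n$
determines a value $Y\in[0,1]$. Suppose that for any $j$ we can observe $(W,Y)$ on
two copies that share $H_j$ and continue independently. Then in time
$\poly(n,1/\theta,\log(1/\beta))$ we can find, with probability $1-\beta$, a list
containing every $S$ with $|\E[Y\chi_S^\gamma(W)]|\ge\theta$.
\end{lemma}

The proof is in Appendix~\ref{app:forklist}.

\subsection{A Test on the Product Space}

Fix $\sigma$ and a $\gamma$-forcing toward it. We split $W$ into two independent,
overlapping parts. Define $p\in[\gamma/2,\gamma]$ by $2p-p^2=\gamma$. Independently
of $(x,W,A)$, and independently for each $i$, let $(a_i,b_i)$ be a pair of
independent Bernoulli($p$) bits conditioned on not both being $0$. Put
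\[ B=\{i\in W:a_i=1\},\qquad u=\{i\in W:b_i=1\}. \]
We have $\Pr[a_i=1]=p/\gamma$ and $\Pr[b_i=1\mid a_i=1]=p$. Together with
Definition~\ref{def:forcing}, this gives three facts.
\begin{enumerate}
\item[(a)] $B$ and $u$ are independent $p$-random subsets of $[n]$.
\item[(b)] Conditionally on $(x,B)$, the set $u\cap B$ is a $p$-random subset of $B$.
\item[(c)] Conditionally on $x$, the set $A\cap B$ is a $p$-random subset of
$X_\sigma(x)$.
\end{enumerate}
Fact (b) holds even conditionally on $x$, $W$ and all the bits $a_i$.

If $u$ contains a certificate for $\sigma$, then $f(x)=1$, because
$u\subseteq X_\sigma(x)$. The next lemma learns a test that imitates this event. It
does not find the certificates.

\begin{lemma}\label{lem:fit}
Let $\eta\in(0,1)$ and $\theta=\frac12\eta^2(p/2)^w$. Given a $\theta$-list $\scL$ and
independent samples of $(W,f(x))$, we can construct, in time
$\poly(n,|\scL|,1/\theta,\log(1/\beta))$ and with probability $1-\beta$, a circuit
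$Z:\{0,1\}^n\to\{0,1\}$ such that
\begin{enumerate}
\item[(i)] $\E[Z(u)\mid u\supseteq I]\ge1-\eta$ for every certificate $I$ for
$\sigma$ with $|I|\le w$;
\item[(ii)] $\E[g(x)Z(u)]\le2\eta$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:fit}.

\subsection{Making the Test Monotone}

Let $M\ge1$ be an integer, and let $Z$ satisfy (i) and (ii) with $\eta=1/(2M)$. For
fixed sets $v\subseteq C\subseteq[n]$ define
\[ r(C,v)=\E[Z(u)\mid u\cap C=v],\qquad \Phi(C)=\E\big[r(C,u\cap C)^M\big]. \]
In words, $\Phi(C)$ is the probability that $Z$ accepts each of $M$ random inputs
that agree on $C$ and are independent elsewhere. Whatever $C$ is, each of these
inputs is $p$-random. So $Z$ is only ever used under the distribution on which it
was learned. Finally, for $y\in\scA^n$ let
\[ \Psi_\sigma(y)=\E[\Phi(C)],\qquad C\text{ a $p$-random subset of }X_\sigma(y). \]

\begin{lemma}\label{lem:monotone}
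The function $\Phi$ is monotone under inclusion. Moreover:
\begin{enumerate}
\item If $y$ has a certificate $I$ with $|I|\le w$ and $y_I=\sigma_I$, then
$\Psi_\sigma(y)\ge p^{2w}/2$.
\item $\E_{x\sim\mu}[g(x)\Psi_\sigma(x)]\le2/M$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $C\subseteq C'$, then $r(C,u\cap C)$ is the conditional expectation of
$r(C',u\cap C')$ given $u\cap C$. The map $t\mapsto t^M$ is convex on $[0,1]$, so
Jensen's inequality gives $\Phi(C)\le\Phi(C')$.

In the first claim, $I$ is also a certificate for $\sigma$. By (i),
\[ \Phi(I)\ge p^{|I|}\,r(I,I)^M\ge p^w(1-\eta)^M\ge p^w/2 . \]
A $p$-random subset of $X_\sigma(y)$ contains $I$ with probability at least $p^w$.
The claim now follows from monotonicity.

For the second claim, write $R=r(B,u\cap B)$. Using (c), then monotonicity, and
then (b), we get
\[ \E[g(x)\Psi_\sigma(x)]=\E[g(x)\Phi(A\cap B)]\le\E[g(x)\Phi(B)]=\E[g(x)R^M]. \]
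Pointwise, $g(x)R^M\le g(x)Z(u)+(1-Z(u))R^M$. By (ii), the first term has expectation
at most $1/M$. By (a), $\E[Z(u)\mid B,u\cap B]=R$. So the second term has expectation
$\E[(1-R)R^M]$, and $(1-t)t^M\le1/M$ for all $t\in[0,1]$.
\end{proof}

\subsection{The Learning Algorithm}

The algorithm is given in Figure~\ref{fig:alg}. It uses the source only through
samples of $(W,f(x))$ and through $\theta$-lists. We state its guarantee in that
form, so that it can be used again in Section~\ref{sec:walks}.

\begin{figure}[t]
\fbox{\begin{minipage}{0.95\textwidth}
{\bf Parameters}:
$N=\lceil q^w(w\ln(nq)+\ln(3/\beta))\rceil$, \
$M=\lceil 16N/(\epsilon p^{2w})\rceil$, \
$\eta=1/(2M)$, \\
$\theta=\frac12\eta^2(p/2)^w$, \
$T=\lceil 32p^{-4w}\ln(6Nq^n/\beta)\rceil$. \medskip

{\bf Training}: For each of $N$ independent uniform strings $\sigma\in\scA^n$:
\begin{enumerate}
\item Compute a $\theta$-list for the forcing toward $\sigma$.
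\item Construct the circuit $Z=Z_\sigma$ of Lemma~\ref{lem:fit}.
\item Draw and store $T$ tuples $(D,u^0,u^1,\dots,u^M)$ of independent $p$-random
subsets of $[n]$.
\end{enumerate}

{\bf Output Hypothesis}: On input $y$, let $\widehat\Psi_\sigma(y)$ be the average,
over the tuples stored for $\sigma$, of
\[ \prod_{l=1}^M Z_\sigma\big((u^0\cap C)\cup(u^l\setminus C)\big),
\qquad\text{where } C=D\cap X_\sigma(y). \]
Set $h(y)=1$ if and only if $\widehat\Psi_\sigma(y)\ge p^{2w}/4$ for some $\sigma$.
\end{minipage}}
\caption{Learning from forcings.}
\label{fig:alg}
\end{figure}

\begin{theorem}\label{thm:reduction}
Suppose that $\mu$ has a $\gamma$-forcing toward every $\sigma$. Suppose also that for
each of these we can sample $(W,f(x))$, and compute a $\theta$-list with probability
$1-\beta$, in time $\poly(n,2^w,1/\theta,1/\beta)$. Then the algorithm of
Figure~\ref{fig:alg} runs in time $\poly(n,(q/\gamma)^w,1/\epsilon,1/\beta)$ and
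achieves~\eqref{eq:goal} with probability $1-\beta$. If $f$ is an $s$-term DNF,
then~\eqref{eq:goal} implies $\mu(h\ne f)\le\epsilon+se^{-\gamma w}$.
\end{theorem}

\begin{proof}
The running time follows from the choice of parameters. Each of the following
events has probability at least $1-\beta/3$.

First, every assignment to $w$ sites agrees with one of the strings $\sigma$. Indeed,
there are at most $(nq)^w$ such assignments, and each is missed with probability at
most $\exp(-N/q^w)$. Second, steps 1 and 2 succeed for every $\sigma$, provided we
run each with failure probability $\beta/(6N)$. Third,
$|\widehat\Psi_\sigma(y)-\Psi_\sigma(y)|\le p^{2w}/8$ for every chosen $\sigma$ and
every $y\in\scA^n$. This follows from Hoeffding's inequality and a union bound,
since $\widehat\Psi_\sigma(y)$ averages $T$ independent bits of mean
$\Psi_\sigma(y)$.

Assume that all three events hold. If $f_w(y)=1$, then some $\sigma$ agrees with $y$
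on a certificate of size at most $w$. Lemma~\ref{lem:monotone} gives
$\widehat\Psi_\sigma(y)\ge3p^{2w}/8$, so $h(y)=1$. Conversely, $h(x)=1$ implies that
$\Psi_\sigma(x)\ge p^{2w}/8$ for some $\sigma$. By Markov's inequality and
Lemma~\ref{lem:monotone},
\[ \mu(h=1,\ f=0)\le N\cdot\frac{8}{p^{2w}}\cdot\frac2M\le\epsilon . \]

For the last statement, note that a point with $f=1$ and $f_w=0$ satisfies a term
with more than $w$ literals. Fix such a term, and consider the forcing toward a
string that violates all of its literals. The term can hold at $x$ only if $W$
avoids all of its sites. This has probability at most $e^{-\gamma w}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the forcing~\eqref{eq:mark}, so that $\gamma=\delta$. A labeled run gives a sample
of $(W,f(x))$. Lemma~\ref{lem:forklist}, with $H_j=(z,x_{\le j},W_{\le j})$ and
$Y=g(x)$, computes $\theta$-lists from forks. Now apply Theorem~\ref{thm:reduction},
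recalling that $q\le1/\delta$. For DNF, take accuracy $\epsilon/2$ and
$w=\lceil\delta^{-1}\ln(2s/\epsilon)\rceil$. If this exceeds $n$, take $w=n$, for
which $f_w=f$.
\end{proof}

\subsection{Discussion}

\noindent{\bf The assumptions}: Without noise, Corollary~\ref{cor:noise} would be
distribution-free learning of DNF with queries, which is hard by the results quoted
in the introduction. With independent labeled examples in place of forks, it would
include learning logarithmic-size juntas under the uniform distribution in
polynomial time, which is believed to be impossible. \medskip

\noindent{\bf Comparison with boosting}: Jackson's algorithm rests on a routine that
finds a parity correlated with arbitrary labels. One should not expect such a
routine for forked runs. Let $z$ consist of $\sqrt n$ uniform bits, each repeated
$\sqrt n$ times, and apply independent noise. Let the label be a sparse parity of the
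block majorities, corrupted on a random set of their values. Both ends of a fork
almost always have the same label, so forks can be simulated from independent
examples. Finding the parity is then the problem of learning sparse parities with
noise. Our algorithm never looks for correlations under $\mu$. It relies on the fact
that forcing a term determines the label. \medskip

\noindent{\bf What remains open}: We use access to the source during training. We do
not know whether membership queries and independent samples of $\mu$ alone suffice
for polynomial time. Our theorems also do not cover fields with hard constraints,
such as proper colorings.

\section{Learning from Labeled Walks}
\label{sec:walks}

In equilibrium, forks need not be supplied. By reversibility, a stationary walk read
outward from an intermediate state consists of two independent continuations of
that state. The price is that the sites are now updated in a random order.

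\begin{theorem}\label{thm:walk}
Let $\pi$ be $\delta$-soft. The conclusions of Theorem~\ref{thm:main} hold for
$\mu=\pi$ when learning from labeled walks, each of expected length $O(n)$. They also
hold given one labeled walk from any starting state, with an additional factor of
the mixing time of $P$ in the running time.
\end{theorem}

We work in continuous time. Let $(Y_t)_{-1\le t\le0}$ be the chain that starts from
$Y_{-1}\sim\pi$ and applies $P_i$ whenever a rate-one Poisson clock at site $i$
rings. Fix $\sigma$ and write
\[ P_i=\alpha_1K_{i,1}+\alpha_0K_{i,0},\qquad \alpha_1=\delta,\quad\alpha_0=1-\delta, \]
where $K_{i,1}$ sets site $i$ to $\sigma_i$. Since $\pi$ is $\delta$-soft, $K_{i,0}$ is
a Markov kernel. So we may give each ring an independent \emph{mark}
$a\in\{0,1\}$, with probability $\alpha_a$, and apply $K_{i,a}$. Put
\[ x=Y_0,\qquad W=\{i:\text{site $i$ rings, and its last ring has mark }1\}. \]

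The learner can generate this process, over any length of time $t\le1$, from a
discrete walk. It takes a Poisson($nt$) number of steps and assigns them sorted
uniform times. It then draws the site and the mark of each step from their
conditional law given the two states. If the state $y$ does not change, the site is
$i$ with probability proportional to $\pi_i(y_i\mid y)$. The mark is $1$ with
probability $\delta/\pi_i(\sigma_i\mid y)$ if the new value is $\sigma_i$, and is $0$
otherwise. (A lazy chain is treated in the same way, with its idle steps assigned
to one extra clock.)

\begin{lemma}\label{lem:walkforcing}
The pair $(x,W)$ extends to a $\gamma$-forcing of $\pi$ toward $\sigma$, with
$\gamma=\delta(1-1/e)$.
\end{lemma}

\begin{proof}
Clearly $x\sim\pi$ and $W\subseteq X_\sigma(x)$. The marked clocks are independent, so
$W$ is $\gamma$-random.

Now condition on the path of states $(Y_t)$. The rings that change nothing then form
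independent Poisson processes, one for each site $i$ and mark $a$, of rate
$\alpha_aK_{i,a}(Y_t,Y_t)$. The marks of the remaining rings are independent of these
processes and of each other. Hence the events $\{i\in W\}$ are conditionally
independent.

Let $i\in X_\sigma(x)$, and let $r_i$ be the conditional probability that $i\in W$. If
site $i$ ever changes, then it has a last ring, and that ring writes $\sigma_i$. Given
also the ring times, its mark is $1$ with probability
$\delta/\pi_i(\sigma_i\mid\cdot)\ge\delta$. If site $i$ never changes, then it rings
with mark $1$ at rate $\delta$, and at total rate at most $1$. So
$r_i\ge\int_0^1\delta e^{-t}\,dt$. In both cases $r_i\ge\gamma$. Form $A$ by keeping each
$i\in W$ independently with probability $\gamma/r_i$.
\end{proof}

It remains to find the large coefficients. Lemma~\ref{lem:forklist} builds a set by
adding its sites in the reverse of the order in which they were updated. Here that
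order is random, and conditioning on it would lose a factor of $w!$, which is not
polynomial. In Appendix~\ref{app:walk} we use an integral inequality that accounts
for all orders at once and loses only $2^{O(w)}$.

\begin{lemma}\label{lem:walklist}
For the forcing of Lemma~\ref{lem:walkforcing}, a $\theta$-list can be computed from
labeled walks, with probability $1-\beta$, in time
$\poly(n,2^w,1/\theta,\log(1/\beta))$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:walk}]
Combine Lemmas~\ref{lem:walkforcing} and~\ref{lem:walklist} with
Theorem~\ref{thm:reduction}. For DNF, take accuracy $\epsilon/2$ and
$w=\min\{n,\lceil\gamma^{-1}\ln(2s/\epsilon)\rceil\}$.

Now suppose that the algorithm requests at most $k$ walks, and that we have one long
walk of a chain with mixing time $t_{\mathrm{mix}}$. Discard
$t_{\mathrm{mix}}\lceil\log_2(k/\beta)\rceil$ steps before serving each request. Given
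the past, each segment then starts within total variation distance $\beta/k$ of
$\pi$. This adds at most $\beta$ to the failure probability.
\end{proof}

\begin{remark}
The algorithm evaluates the conditionals $\pi_i$ only at states whose law is $\pi$.
So in the argument of Section~\ref{sec:model} it is enough that the estimates have
small error on average over $\pi$. For Ising models with constant $L$, the algorithm
of \citet{KlM17} learns every conditional to mean squared error $\xi$ from unlabeled
samples, in time $\poly(n,1/\xi)$. For these models the learner therefore needs
nothing besides the labeled walks.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem[Angluin and Kharitonov(1995)]{AK95}
D.~Angluin and M.~Kharitonov. When won't membership queries help?
\emph{J. Comput. Syst. Sci.}, 50(2), 1995.

\bibitem[Awasthi et~al.(2013)]{AFK13}
P.~Awasthi, V.~Feldman, and V.~Kanade. Learning using local membership queries.
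In \emph{COLT}, 2013.

\bibitem[Bshouty et~al.(2005)]{BMOS05}
N.~Bshouty, E.~Mossel, R.~O'Donnell, and R.~Servedio. Learning DNF from random
walks. \emph{J. Comput. Syst. Sci.}, 71(3):250--265, 2005.

\bibitem[Chandrasekaran et~al.(2026)]{CGMV26}
G.~Chandrasekaran, J.~Gaitonde, A.~Moitra, and A.~Vasilyan. Low-degree learning
from localization schemes. arXiv:2604.06109, 2026.

\bibitem[Chandrasekaran and Klivans(2025)]{CK25}
G.~Chandrasekaran and A.~Klivans. Learning juntas under Markov random fields.
arXiv:2506.00764, 2025.

\bibitem[Daniely and Vardi(2021)]{DV21}
A.~Daniely and G.~Vardi. From local pseudorandom generators to hardness of
learning. In \emph{COLT}, 2021.

\bibitem[Feldman(2012)]{Fel12}
V.~Feldman. Learning DNF expressions from Fourier spectrum. In \emph{COLT}, 2012.

\bibitem[Feng et~al.(2026)]{FYYZ26}
W.~Feng, X.~Yang, Y.~Yu, and Y.~Zhang. Learning $\mathsf{AC}^0$ under locally
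sampleable graphical models. arXiv:2607.08303, 2026.

\bibitem[Furst et~al.(1991)]{FJS91}
M.~Furst, J.~Jackson, and S.~Smith. Improved learning of $\mathsf{AC}^0$ functions.
In \emph{COLT}, 1991.

\bibitem[Goldreich and Levin(1989)]{GL89}
O.~Goldreich and L.~Levin. A hard-core predicate for all one-way functions.
In \emph{STOC}, 1989.

\bibitem[Gopalan et~al.(2023)]{GHKRW23}
P.~Gopalan, L.~Hu, M.~Kim, O.~Reingold, and U.~Wieder. Loss minimization through
the lens of outcome indistinguishability. In \emph{ITCS}, 2023.

\bibitem[Heidari and Khardon(2025)]{HK25}
M.~Heidari and R.~Khardon. Learning DNF through generalized Fourier
representations. arXiv:2506.01075, 2025.

\bibitem[Jackson(1997)]{Jac97}
J.~Jackson. An efficient membership-query algorithm for learning DNF with respect
to the uniform distribution. \emph{J. Comput. Syst. Sci.}, 55(3), 1997.

\bibitem[Kalai et~al.(2012)]{KKM12}
A.~Kalai, V.~Kanade, and Y.~Mansour. Reliable agnostic learning.
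\emph{J. Comput. Syst. Sci.}, 78(5), 2012.

\bibitem[Kalai et~al.(2009)]{KST09}
A.~Kalai, A.~Samorodnitsky, and S.-H.~Teng. Learning and smoothed analysis.
In \emph{FOCS}, 2009.

\bibitem[Kanade and Mossel(2015)]{KM15}
V.~Kanade and E.~Mossel. MCMC learning. In \emph{COLT}, 2015. arXiv:1307.3617.

\bibitem[Klivans and Meka(2017)]{KlM17}
A.~Klivans and R.~Meka. Learning graphical models using multiplicative weights.
In \emph{FOCS}, 2017.

\bibitem[Kushilevitz and Mansour(1993)]{KuM93}
E.~Kushilevitz and Y.~Mansour. Learning decision trees using the Fourier spectrum.
\emph{SIAM J. Comput.}, 22(6), 1993.

\bibitem[Lubetzky and Sly(2016)]{LS16}
E.~Lubetzky and A.~Sly. Information percolation and cutoff for the stochastic Ising
model. \emph{J. Amer. Math. Soc.}, 29, 2016.

\bibitem[Valiant(1984)]{Val84}
L.~Valiant. A theory of the learnable. \emph{Commun. ACM}, 27(11), 1984.

\bibitem[Verbeurgt(1990)]{Ver90}
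K.~Verbeurgt. Learning DNF under the uniform distribution in quasi-polynomial time.
In \emph{COLT}, 1990.

\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:main}}

In both appendices, every estimate is an empirical mean of bounded variables over
fresh samples. By Hoeffding's inequality and a union bound, polynomially many samples
make all the estimates as accurate as stated, with probability $1-\beta$. We assume
that they are.

\subsection{Proof of Lemma~\ref{lem:forklist}}
\label{app:forklist}

\begin{proof}
Write $\chi_S=\chi_S^\gamma(W)$. For $S\subseteq\{j+1,\dots,n\}$ let
\[ V_j(S)=\E\big[\E[Y\chi_S\mid H_j]^2\big]. \]
This is the expected product of $Y\chi_S$ over two copies that share $H_j$, so we can
estimate it. Given $H_j$, the bits $W_{j+1},\dots,W_n$ are independent
Bernoulli($\gamma$). The functions $\chi_S$ are therefore conditionally orthogonal,
with norm at most $1$, and Bessel's inequality gives $\sum_SV_j(S)\le1$. Also, if
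$R\cap\{j+1,\dots,n\}=S$, then
\begin{equation}\label{eq:suffix}
|\E[Y\chi_R]|=\big|\E\big[\chi_{R\setminus S}\,\E[Y\chi_S\mid H_j]\big]\big|
\le V_j(S)^{1/2}.
\end{equation}

Start with $\scL_n=\{\emptyset\}$. For $j=n-1,\dots,0$, consider the sets $S$ and
$S\cup\{j+1\}$ with $S\in\scL_{j+1}$. Estimate $V_j$ on each of them to within
$\theta^2/4$, and put into $\scL_j$ those whose estimate is at least $3\theta^2/4$. Then
$|\scL_j|\le2/\theta^2$. If $|\E[Y\chi_R]|\ge\theta$, then~\eqref{eq:suffix} and
downward induction show that $R\cap\{j+1,\dots,n\}\in\scL_j$ for every $j$. We output
$\scL_0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fit}}
\label{app:fit}

\begin{proof}
We can sample $u$ from $W$. Write $\chi_S=\chi^p_S(u)$ and $G(u)=\E[g(x)\mid u]$. Given
$(x,W)$, the variables $u_i-p$ are independent, with means $(p/\gamma)(W_i-\gamma)$. So
$\E[G\chi_S]=(p/\gamma)^{|S|}c(S)$. Since $p\le\gamma$, we get $|\E[G\chi_S]|<\theta$ for
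every $S\notin\scL$ with $|S|\le w$.

We build a function $Q:\{0,1\}^n\to[0,1]$ in rounds, starting from $Q=0$. In each round
we first compute a list $\scL_Q$ containing every $S$ with $|\E[Q\chi_S]|\ge\theta$. For
this we apply Lemma~\ref{lem:forklist} to the process that draws the bits of $u$ in
order and outputs $Q(u)$. The \emph{tests} of the round are the functions $\chi_S$ with
$S\in\scL\cup\scL_Q$, and the function $\one[Q\le\eta]$. For each test $\psi$ we estimate
\[ \E[(G-Q)\psi]=\E[(g(x)-Q(u))\psi(u)] \]
to within $\theta/4$. If every estimate is less than $3\theta/4$ in absolute value, we
stop. Otherwise we have found a test, or the negative of a test, $\psi$ with
$\E[(G-Q)\psi]\ge\theta/2$. We then replace $Q$ by $Q+\theta\psi/2$, truncated to $[0,1]$.

Truncation does not increase $|G-Q|$, and $|\psi|\le1$. So each round lowers
$\E[(G-Q)^2]$ by at least $\theta^2/2-\theta^2/4$, and there are at most $4/\theta^2$
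updates. The new value of $Q(u)$ is computed from $u$ and the old value of $Q(u)$.
Hence $Q$ has a circuit of polynomial size.

When we stop, $|\E[(G-Q)\psi]|\le\theta$ for every test. If $|S|\le w$ and $S$ is in
neither list, then $|\E[G\chi_S]|$ and $|\E[Q\chi_S]|$ are both less than $\theta$. Thus
$|\E[(G-Q)\chi_S]|\le2\theta$ whenever $|S|\le w$. Let $Z=\one[Q\le\eta]$. Since $Z$ is a
test,
\[ \E[g(x)Z(u)]=\E[GZ]\le\E[QZ]+\theta\le2\eta, \]
which is (ii).

Let $I$ be a certificate for $\sigma$ with $|I|\le w$. Then $G$ vanishes on
$\{u\supseteq I\}$. We have $\one[u\supseteq I]=\sum_{S\subseteq I}p^{|I\setminus S|}\chi_S$,
and the coefficients in this sum add up to $(1+p)^{|I|}\le2^w$. Therefore
\[ \E[Q\mid u\supseteq I]=p^{-|I|}\,\E\big[(Q-G)\one[u\supseteq I]\big]
\le2\theta(2/p)^w=\eta^2. \]
Markov's inequality now gives (i).
\end{proof}

\section{Proofs from Section~\ref{sec:walks}}
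\label{app:walk}

For $t\in[0,1]$, let $\zeta_i(t)\in\{*,0,1\}$ be the mark of the last ring of site $i$
in $[-t,0]$, or $*$ if there is none. These variables are independent of each other
and of $Y_{-t}$. Let $\lambda_t\in\mathbb{R}^3$ be their common law, and let
$e_*,e_0,e_1$ be the standard basis. Put $\phi_i(t)=e_{\zeta_i(t)}-\lambda_t$, and define
\[ U_S(t,y)=\E\Big[g(Y_0)\bigotimes_{i\in S}\phi_i(t)\ \Big|\ Y_{-t}=y\Big]. \]
This is a tensor with $3^{|S|}$ entries. We write $|\cdot|_1$ and $|\cdot|_2$ for the
$\ell_1$ and $\ell_2$ norms of the entries, and set
\[ m_S(t)=\big(\E_{y\sim\pi}|U_S(t,y)|_1^2\big)^{1/2},\qquad
V_S(t)=\E_{y\sim\pi}|U_S(t,y)|_2^2 . \]
The entry of $\E_{y\sim\pi}U_S(1,y)$ indexed by $(1,\dots,1)$ is $c(S)$. Hence
\begin{equation}\label{eq:compare}
|c(S)|\le m_S(1),\qquad m_S(t)^2\le3^{|S|}V_S(t),\qquad |U_S(t,y)|_1\le2^{|S|}.
\end{equation}

\subsection{An Integral Inequality}

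\begin{lemma}\label{lem:ode}
For every $t$ we have $\sum_SV_S(t)\le1$. For nonempty $S$, the function $m_S$ is
Lipschitz with constant $4n2^{|S|}$, and
\begin{equation}\label{eq:ode}
m_S(t)\le4\int_0^t\sum_{i\in S}m_{S\setminus i}(t')\,dt'.
\end{equation}
\end{lemma}

\begin{proof}
Condition on $Y_{-t}=y$. The vectors $\phi_i(t)$ are independent, with mean zero and
covariance $\mathrm{diag}(\lambda_t)-\lambda_t\lambda_t^{\top}\preceq \mathrm{Id}$. Consider
all entries of all the tensors $\bigotimes_{i\in S}\phi_i(t)$. Their Gram matrix is block
diagonal, with one block for each $S$, and each block is at most the identity. By
Bessel's inequality, $\sum_S|U_S(t,y)|_2^2\le1$. This proves the first claim.

For $a\in\{0,1\}$, let $R_a$ be the linear map that sends $e_*$ to $e_a$ and fixes $e_0$
and $e_1$. Write $R_a^{(i)}$ for its action on the $i$th tensor factor. These maps do
not increase the $\ell_1$ norm. Put $d_a=R_a\lambda_t-\lambda_t$. Then $|d_a|_1\le2$ and
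$\frac{d}{dt}\lambda_t=\sum_a\alpha_ad_a$.

We compute $U_S(t+\Delta,\cdot)$ by conditioning on the rings in $[-t-\Delta,-t)$. If site
$i$ does not ring there, then
\[ \phi_i(t+\Delta)=\phi_i(t)-\Delta\sum_a\alpha_ad_a+O(\Delta^2). \]
If it rings once, with mark $a$, then
\[ \phi_i(t+\Delta)=R_a\phi_i(t)+d_a+O(\Delta). \]
With probability $1-n\Delta+O(\Delta^2)$ there is no ring at all. With probability
$\alpha_a\Delta+O(\Delta^2)$ the only ring is at $i$ and has mark $a$, and then the state
moves according to $K_{i,a}$. All other cases have total probability $O(\Delta^2)$. Let
the kernels act on the variable $y$, and abbreviate $U_S=U_S(t,\cdot)$. The Markov
property at time $-t$ gives
\begin{align*}
U_S(t+\Delta,\cdot)={}&(1-n\Delta)U_S+\Delta\sum_{i\notin S}P_iU_S
+\Delta\sum_{i\in S}\sum_a\alpha_aK_{i,a}R_a^{(i)}U_S\\
&+\Delta\sum_{i\in S}\sum_a\alpha_a\,d_a\otimes(K_{i,a}U_{S\setminus i}-U_{S\setminus i})
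+O(\Delta^2).
\end{align*}
Here $d_a$ occupies the $i$th factor. The error term may depend on $n$, but it is
uniform in $t$ and $y$. With the last bound in~\eqref{eq:compare}, this expansion gives
$|U_S(t+\Delta,y)-U_S(t,y)|_1\le4n2^{|S|}\Delta+O(\Delta^2)$. The Lipschitz claim follows.

Now let $F_S(y)=|U_S(t,y)|_1$, and take $\Delta<1/n$. By the triangle inequality and
$\sum_a\alpha_aK_{i,a}=P_i$, we have pointwise
\[ |U_S(t+\Delta,\cdot)|_1\le(1-n\Delta)F_S+\Delta\sum_{i=1}^nP_iF_S
+2\Delta\sum_{i\in S}(P_iF_{S\setminus i}+F_{S\setminus i})+O(\Delta^2). \]
Each $P_i$ is a contraction of $L^2(\pi)$. Taking norms, we obtain
\[ m_S(t+\Delta)\le m_S(t)+4\Delta\sum_{i\in S}m_{S\setminus i}(t)+O(\Delta^2). \]
Also $m_S(0)=0$, because $\phi_i(0)=0$. Summing over a partition of $[0,t]$ and letting
its mesh tend to zero gives~\eqref{eq:ode}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:walklist}}

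\begin{proof}
We first show how to estimate $V_S(t)$. Draw independent Poisson($nt$) variables $k$
and $k'$, and request a walk $y^0,\dots,y^{k+k'}$. The state $y^k$ has law $\pi$. By
reversibility, given $y^k$, the sequences $(y^k,y^{k-1},\dots,y^0)$ and
$(y^k,y^{k+1},\dots,y^{k+k'})$ are independent walks of $P$. Equip each of them with
times, sites and marks as in Section~\ref{sec:walks}. This gives two conditionally
independent copies of the marked process on $[-t,0]$, both started from $y^k$. If
$\phi_i$ and $\phi_i'$ are their vectors, then
\[ V_S(t)=\E\Big[g(y^0)\,g(y^{k+k'})\prod_{i\in S}\langle\phi_i(t),\phi_i'(t)\rangle\Big]. \]
The variable inside the expectation is bounded by $2^{|S|}$.

Let $\tau=\theta/(4\cdot10^w)$. Let $\Gamma$ be an evenly spaced grid in $[0,1]$ that
contains both endpoints and has $\lceil4n2^w/\tau\rceil+1$ points. To \emph{examine} a set
$S$, estimate $V_S(t)$ to within $\tau^2/4$ at every $t\in\Gamma$. Accept $S$ if some
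estimate is at least $3\tau^2/4$, and reject it otherwise.

Start with $\scL=\{\emptyset\}$. For each $S\in\scL$ with $|S|<w$, examine every set
$S\cup\{i\}$, $i\notin S$, that has not yet been examined, and add the accepted sets to
$\scL$. An accepted set has $V_S(t)\ge\tau^2/2$ at some grid point. By
Lemma~\ref{lem:ode}, at most $2|\Gamma|/\tau^2$ sets are accepted. So the search ends
within the stated time.

A rejected set has $V_S\le\tau^2$ on $\Gamma$. By~\eqref{eq:compare} and the Lipschitz
bound, it satisfies $m_S(t)\le3^{w/2}\tau+\tau\le2^{w+1}\tau$ for all $t\in[0,1]$.

We claim that every $S\notin\scL$ with $|S|\le w$ satisfies
\[ m_S(t)\le2^{w+1}\tau\,(1+4t)^{|S|}\qquad\text{for all }t\in[0,1]. \]
Such a set is nonempty, and we use induction on its size. If $S\setminus i\in\scL$ for
some $i\in S$, then $S$ was examined and rejected, so the claim holds. This covers
$|S|=1$. Otherwise the induction hypothesis applies to every $S\setminus i$,
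and~\eqref{eq:ode} gives
\[ m_S(t)\le2^{w+1}\tau\int_0^t4|S|(1+4t')^{|S|-1}\,dt'\le2^{w+1}\tau\,(1+4t)^{|S|}. \]
This proves the claim. At $t=1$ it yields $|c(S)|\le2\cdot10^w\tau<\theta$. So $\scL$ is a
$\theta$-list.
\end{proof}

\end{document}
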